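\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{restateone}{Theorem 1}
\newtheorem*{restatetwo}{Theorem 2}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\PossPa}{\mathrm{PossPa}}
\newcommand{\bPossAn}{\textup{b-PossAn}}

\title{A Short Correctness Proof for Causal Discovery\\ with Background Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known adjacencies, orientations and non-adjacencies can shorten the search for a causal graph. The PC-BK algorithm of Schubert, Aslanidis, Claassen and Magliacane uses all three, and their main theorem states that it returns the true maximally oriented graph when the tests and the knowledge are correct. The hard step of their proof is a citation of Meek's completeness theorem, which in turn rests on chordal graphs and join trees. We prove the correctness of PC-BK in full without these tools. Completeness follows from a one-page induction that deletes a sink, and the only result we import is the standard characterization of Markov equivalence. The same argument gives a short proof of the guarantees for SNAP-BK.
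\end{abstract}

\section{Introduction}

Conditional independences usually determine a causal graph only up to Markov equivalence \citep{verma1990,spirtes2000}. Background knowledge (BK) about individual edges narrows the equivalence class, and it can also make some independence tests unnecessary. \citet{schubert2026} develop a family of algorithms that exploit both effects. The basic one is PC-BK, a version of the PC algorithm whose subroutines the others reuse. Their main theorem is that PC-BK is sound and complete: it finds the true adjacencies, and orients exactly those edges whose direction follows from the independences and the BK.

Most of this theorem is elementary. The difficulty is to show that an edge left undirected can really point either way. For this, \citet{schubert2026} appeal to the completeness of the four orientation rules of \citet{meek1995}. Meek's proof isolates chordal components, builds join trees on their maximal cliques, and orders the trees compatibly with the known arrows. \citet{venkateswaran2024} report a gap in one of its lemmas and supply a replacement proof, again with join trees. Checking PC-BK from the definitions therefore takes much more than its short printed proof suggests.

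In this work we replace that whole chain by a direct argument. It deletes one node at a time and applies the rules only around one edge at that node. It needs no decomposition into components, no chordality, no join tree and no separate treatment of the case without BK. We keep the algorithm, the hypotheses and the conclusion of the original theorem, and we also derive the guarantees for the second global algorithm, SNAP-BK. The statements are due to the authors above; our contribution is the proof.

\section{Background}

Graphs are finite and have at most one edge, undirected ($X-Y$) or directed ($X\to Y$), between two distinct nodes. In the first case $X$ and $Y$ are \emph{siblings}. In the second, $X$ is a \emph{parent} of its \emph{child} $Y$. We write $Pa_H(X)$ and $Adj_H(X)$ for the parents and neighbors of $X$ in $H$, and put $N_H[X]=Adj_H(X)\cup\{X\}$. The subgraph induced by $\bA$ is $H|_{\bA}$, and $H\setminus S$ is $H$ with the node $S$ deleted. A \emph{sink} of a directed acyclic graph (DAG) is a node without children. A path $\langle X,Z,Y\rangle$ with non-adjacent ends is an \emph{unshielded triple}, and it is a \emph{v-structure} if $X\to Z\gets Y$.

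An inner node of a path in a DAG is a \emph{collider} if both of its edges on the path point into it. The path is \emph{open} given $\bS$ if no inner non-collider is in $\bS$ and every collider has a descendant, possibly itself, in $\bS$. Nodes $X,Y\notin\bS$ are \emph{d-separated}, written $X\perp Y\mid\bS$, if no path between them is open. We use one external result, the theorem of \citet{verma1990}: \emph{two DAGs have the same d-separations if and only if they have the same skeleton and the same v-structures.}

Let $D$ be the true DAG, on a set $\bV$ of $n\geq2$ nodes. An \emph{oracle} conditional independence (CI) test reports d-separation in $D$. The BK $\B$ declares some pairs adjacent, some pairs adjacent with a given orientation, and some pairs non-adjacent. The last are called \emph{gaps}. The BK is \emph{consistent} if $D$ satisfies it. Let $\C$ be the class of DAGs that satisfy $\B$ and have the d-separations of $D$. The \emph{true maximally oriented partially directed acyclic graph (MPDAG)} $G$ has the skeleton of $D$, and contains $X\to Y$ exactly when every member of $\C$ does.

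Meek's rules replace an edge $X-Y$ by $X\to Y$ in four situations:
\begin{itemize}
\item[R1.] $Z\to X$, where $Z$ and $Y$ are non-adjacent.
\item[R2.] $X\to Z\to Y$.
\item[R3.] $X-V\to Y$ and $X-Z\to Y$, where $V\neq Z$ are non-adjacent.
\item[R4.] $X-V$, $X-Z$ and $V\to Z\to Y$, where $V$ and $Y$ are non-adjacent.
\end{itemize}
A graph is \emph{closed} if no rule applies. An \emph{extension} of $H$ is a DAG that has the same skeleton and v-structures as $H$ and contains all its directed edges. A \emph{potential sink} of $H$ is a node that is a sink in at least one extension.

\section{Proving Correctness by Deleting Sinks}

Our goal is to show that if a closed graph has an extension, then it has one in which all undirected edges at a chosen node $X$ point away from $X$. Applied to the two ends of an undirected edge, this is completeness. The proof rests on three ideas.

First, a potential sink can be deleted and later put back as a sink, whichever extension of the remaining graph we choose. Deletion keeps the graph closed. Induction thus settles the problem whenever some node other than $X$ is a potential sink.

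Second, the remaining case becomes inductive once we generalize it. We do not assume that the potential sink is unique, only that the potential sinks are \emph{pairwise adjacent}. We then show that every neighbor $U$ of a potential sink $S$ with no child in $N_H[S]$ is a potential sink too (Lem.~\ref{lem:key}). In particular, a unique potential sink has no undirected edge, and there is nothing to orient.

Third, the rules are exactly what this induction needs. Rules R1 and R3 ensure that the potential sinks are still pairwise adjacent after $S$ is deleted. Rules R1, R2 and R4 then lead to $N_H[U]=N_H[S]$, so that $U$ and $S$ can trade places.

\subsection{PC-BK}

PC-BK \citep[Sec.~3.1]{schubert2026} maintains a graph $\hat G$ and draws conditioning sets from
\[
\PossPa_{\hat G}(X,\B)=Adj_{\hat G}(X)\setminus\{V:\B\text{ declares }X\to V\text{ or a gap between }X\text{ and }V\}.
\]
To \emph{search} an ordered pair $(X,Y)$ at order $i$, it tests the sets $\bS\subseteq\PossPa_{\hat G}(X,\B)\setminus\{Y\}$ of size $i$. At the first one with $X\perp Y\mid\bS$, it deletes the edge between $X$ and $Y$ and stores $\bS$ as $sepset(X,Y)=sepset(Y,X)$. Adjacencies and gaps are symmetric, so the loops below range over both orderings of a pair. Starting from the complete undirected graph, PC-BK proceeds as follows.
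\begin{enumerate}
\item For $i=0,\dots,n-2$, search at order $i$ every currently adjacent pair that $\B$ does not mention.
\item For $i=0,\dots,n-2$, search at order $i$ every gap in $\B$.
\item Orient each unshielded triple $\langle X,Z,Y\rangle$ with $Z\notin sepset(X,Y)$ as $X\to Z\gets Y$.
\item Apply the orientations in $\B$.
\item Apply R1--R4 until $\hat G$ is closed, and return it.
\end{enumerate}
Pairs, conditioning sets and rules may be processed in any order. We prove the following result in App.~\ref{app:pc}.

\begin{theorem}[\citet{schubert2026}]\label{thm:pc}
If the CI tests are oracle tests and $\B$ is consistent, then PC-BK returns the true MPDAG $G$.
\end{theorem}

\subsection{SNAP-BK}

SNAP-BK \citep[Sec.~3.2]{schubert2026} learns only the part of the graph relevant to a set $\bT$ of targets. Following \citet{perkovic2017}, a path $\langle V_0,\dots,V_m\rangle$, $m\geq0$, is \emph{b-possibly causal} if the graph has no edge $V_i\gets V_j$ with $i<j$. We write $\bPossAn_G(\bT)$ for the set of nodes with such a path to $\bT$ in $G$.

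SNAP($k$)-BK starts from the complete undirected graph and runs rounds $i=0,\dots,k$ on a shrinking set of nodes. Round $i$ first performs the searches of steps 1 and 2 at order $i$. It then orients the skeleton afresh by step 3, where an edge may receive arrowheads at both ends. For $i\geq1$ it adds the check of \citet{colombo2012}: a triple is oriented only if $Z$ is dependent on each of $X$ and $Y$ given $sepset(X,Y)$. If an independence is found instead, the corresponding edge is deleted, a separating set is stored, and the list of triples is updated. Finally, the round applies step 4 and keeps only the nodes that have a path to $\bT$ on which no arrowhead points backwards.

SNAP($\infty$)-BK takes $k=n-2$, applies step 5 on the remaining nodes, and keeps those with a b-possibly causal path to $\bT$. We prove both of the original guarantees in App.~\ref{app:snap}.

\begin{theorem}[\citet{schubert2026}]\label{thm:snap}
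Assume oracle CI tests and consistent $\B$. After every round of SNAP($k$)-BK, the remaining set $\bA$ satisfies $\bT\subseteq\bA$ and $\bPossAn_G(\bA)\subseteq\bA$. Moreover, SNAP($\infty$)-BK returns $G|_{\bPossAn_G(\bT)}$, which is itself an MPDAG.
\end{theorem}

\section{Related Work}

The closest work is the proof in \citet[App.~C.1]{schubert2026}, together with Thm.~4 of \citet{meek1995}, on which it depends. Our treatment of the skeleton and v-structures is the classical one for PC \citep{spirtes2000}, with the observation of \citet{schubert2026} that consistent BK never excludes a true parent. The new part is the proof of completeness. \citet{venkateswaran2024} locate the gap in Meek's Lem.~6. Their join tree argument also covers certain ancestral graphs with latent variables, which ours does not.

Another line of work splits a closed graph into \emph{buckets}, the subgraphs induced by its undirected components. \citet{wienobst2021} relate extendability to chordality of the buckets, and \citet{wienobst2023} generate all extensions by a modified maximum cardinality search on them. \citet{fang2025} characterize causal MPDAGs through the same components. Our proof uses neither this structure theory nor the properties of a chordal graph search. The form of completeness that we prove, with all undirected edges at a node pointing outwards, is a known special case of the criterion of \citet{fang2020} for possible parent sets.

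Several ingredients are borrowed. Deleting potential sinks is the method of \citet{dor1992} for finding one extension; see also \citet{luttermann2023}. They define these nodes by a local condition, which agrees with our definition for graphs that have an extension. Induction on nodes and sink deletion are also used to study Markov equivalence in \citep{kocka2001,burkovskaya2026}. The last step of Lem.~\ref{lem:key} is a covered edge reversal in the sense of \citet{chickering1995}. The lemma itself is modeled on the result of \citet{dirac1961} that a non-complete chordal graph has two non-adjacent simplicial nodes, and it reduces to that result for undirected graphs. The arrowhead argument for SNAP-BK follows \citet{colombo2012} and \citet{schubert2025}, and is shorter here because we need it only for true edges.

\section{Conclusions}

We proved that PC-BK is sound and complete for arbitrary consistent adjacencies, orientations and gaps, assuming only the theorem of Verma and Pearl. One lemma about potential sinks takes the place of the chordal graph theory behind Meek's rules. It mentions neither CI tests nor BK, so it applies to any algorithm that ends by closing an extendable graph under these rules, as we illustrated with SNAP-BK. We have not reproved the separate results of \citet{schubert2026} on local algorithms, which need further facts about Markov blankets and adjustment sets.

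\appendix

\section{Proofs}

\subsection{Proof for Thm.~\ref{thm:pc}}\label{app:pc}

Let $H$ be a closed graph with an extension. We use four immediate facts.
\begin{itemize}
\item[(F1)] $H$ has no directed cycle, so every non-empty set of nodes has a member with no child in that set. If $X\to Z\to Y$ and $X,Y$ are adjacent, then $X\to Y$, by acyclicity and R2.
\item[(F2)] Every induced subgraph of $H$ is closed, and has an extension obtained by restriction.
\item[(F3)] A potential sink $S$ has no child in $H$. If $U-S$, then $N_H[S]\subseteq N_H[U]$, since otherwise making $S$ a sink would create a new v-structure.
\item[(F4)] If $S$ is a potential sink, then \emph{appending} $S$ as a sink to any extension of $H\setminus S$ gives an extension of $H$. Indeed, a sink lies on no cycle, and the v-structures containing it depend only on the skeleton.
\end{itemize}

\begin{lemma}\label{lem:key}
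Let $H$ be a closed graph whose potential sinks are pairwise adjacent, and let $S$ be one of them. Then every $U\in N_H[S]$ with no child in $N_H[S]$ is a potential sink.
\end{lemma}

\begin{proof}
We use induction on the number of nodes. Put $\bN=N_H[S]$, and assume $U\neq S$, as otherwise there is nothing to prove. Then $U-S$, and $\bN\subseteq N_H[U]$ by (F3). Closedness has two consequences.

\smallskip\noindent
(a) \emph{Any two non-adjacent nodes $X,Y\in\bN$ are parents of $U$.}
Neither is $S$ or $U$. The v-structure $X\to S\gets Y$ occurs in an extension with sink $S$, and hence in $H$. Each of $X,Y$ is a parent or a sibling of $U$. If both were siblings, R3 would orient $U-S$. If exactly one were, R1 would orient its edge to $U$.

\smallskip\noindent
(b) \emph{No node $W\in N_H[U]\setminus\bN$ has a child in $\bN$.}
Suppose $W\to P$ with $P\in\bN$. Since $W$ is not adjacent to $S$, we have $P\neq S$, and R1 excludes $P-S$. Thus $P\to S$, and in particular $P\neq U$. Now $W\to U$ is excluded by R1, and $U\to P$ by the choice of $U$. By (F1), $P\to U$ would force the first of these arrows, and $U\to W$ would force the second. Hence $U-W$ and $U-P$. As $W\to P\to S$, R4 would orient $U-S$, a contradiction.

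\smallskip
Let $H'=H\setminus S$. Its potential sinks lie in $\bN$, because by (F4) one outside $\bN$ would be a potential sink of $H$ not adjacent to $S$. None of them is a parent of $U$, so by (a) they are pairwise adjacent. The induction hypothesis therefore applies to $H'$.

Let $S'$ be any potential sink of $H'$, and put $\bN'=N_{H'}[S']$. Since $S'\in\bN$ is neither a parent nor a child of $U$, either $S'=U$ or $S'-U$. In both cases $U\in\bN'\subseteq N_H[U]$, using (F3) in $H'$. We claim that
\begin{equation}\label{eq:inclusion}
N_{H'}[S']\subseteq\bN .
\end{equation}
If not, choose $W\in\bN'\setminus\bN$ with no child in $\bN'\setminus\bN$. By (b), $W$ has no child in $\bN'$ at all. By induction it is a potential sink of $H'$, although it lies outside $\bN$. This contradiction proves \eqref{eq:inclusion}.

By \eqref{eq:inclusion}, $U$ has no child in $\bN'$, so by induction $U$ is a potential sink of $H'$. We may thus take $S'=U$ in \eqref{eq:inclusion}, which gives $N_H[U]=N_H[S]$. Append $S$ to an extension of $H'$ with sink $U$, and reverse the edge $U\to S$. This makes $U$ a sink, so it creates no cycle. The edge is undirected in $H$, and it lies in no unshielded triple because $N_H[U]=N_H[S]$. The result is therefore an extension of $H$ with sink $U$.
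\end{proof}

The completeness of Meek's rules now follows.

\begin{lemma}\label{lem:complete}
Let $H$ be a closed graph with an extension, and let $X$ be a node. Then some extension of $H$ directs all undirected edges at $X$ away from $X$.
\end{lemma}

\begin{proof}
We again use induction on the number of nodes. If $H$ has a potential sink $S\neq X$, apply the induction hypothesis to $H\setminus S$ and append $S$.

Otherwise $X$ is the only potential sink, and it suffices to show that $X$ has no siblings. If it has any, choose a sibling $U$ with no child among them. By R2, no child of $U$ is a parent of $X$. Since $X$ has no children, $U$ has no child in $N_H[X]$. Then Lem.~\ref{lem:key} makes $U$ a second potential sink, a contradiction.
\end{proof}

\begin{restateone}
If the CI tests are oracle tests and $\B$ is consistent, then PC-BK returns the true MPDAG $G$.
\end{restateone}

\begin{proof}
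\emph{Skeleton.} Adjacent nodes of $D$ cannot be d-separated, so no true edge is ever deleted. As $\B$ is consistent, $Pa_D(X)\subseteq\PossPa_{\hat G}(X,\B)$ holds throughout. Let $X,Y$ be non-adjacent in $D$, named so that $Y$ is not a descendant of $X$. Then $Pa_D(X)$ separates them. Indeed, a path from $X$ to $Y$ that starts with $X\gets P$ is blocked at $P$. Any other path is not directed all the way to $Y$, and its first collider is a descendant of $X$, which by acyclicity has no descendant in $Pa_D(X)$. The pair is either unmentioned in $\B$ or a gap. Hence step 1 or step 2 deletes its edge and stores a separating set, at the latest at order $|Pa_D(X)|\leq n-2$.

\emph{V-structures.} The set $sepset(X,Y)$ blocks every unshielded triple $\langle X,Z,Y\rangle$. So it omits $Z$ if the triple is a v-structure of $D$, and contains $Z$ otherwise. Step 3 thus orients exactly the v-structures of $D$. After step 4, the extensions of $\hat G$ are the DAGs with the skeleton and v-structures of $D$ and the orientations in $\B$. By the theorem of Verma and Pearl, they form the class $\C$.

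\emph{Remaining edges.} If a rule orients $X\to Y$, then no extension contains $Y\to X$. That arrow would create a new v-structure in R1 and a cycle in R2. In R3 acyclicity would force the new v-structure $V\to X\gets Z$, and in R4 it would force the new v-structure $V\to X\gets Y$. Step 5 therefore preserves the set of extensions, and the output is a closed graph whose extensions form $\C$. Its directed edges occur in every member of $\C$. Each of its undirected edges occurs with both directions in $\C$, by Lem.~\ref{lem:complete} applied to each end. Hence the output is $G$.
\end{proof}

The last paragraph applies to any starting graph whose extensions form $\C$. One example is the completed partially directed graph (CPDAG) of $D$ with the orientations in $\B$ added. So $G$ is also the graph obtained by post-processing the CPDAG, which is the other description of the true MPDAG in \citep{schubert2026}.

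\subsection{Proof for Thm.~\ref{thm:snap}}\label{app:snap}

\begin{restatetwo}
Assume oracle CI tests and consistent $\B$. After every round of SNAP($k$)-BK, the remaining set $\bA$ satisfies $\bT\subseteq\bA$ and $\bPossAn_G(\bA)\subseteq\bA$. Moreover, SNAP($\infty$)-BK returns $G|_{\bPossAn_G(\bT)}$, which is itself an MPDAG.
\end{restatetwo}

\begin{proof}
As before, no true edge between remaining nodes is deleted. We claim that \emph{if a true edge between $X$ and $Z$ receives an arrowhead at $Z$, then $X\to Z$ in $G$.} This is clear for orientations in $\B$. Otherwise the arrowhead comes from a triple $\langle X,Z,Y\rangle$ and a set $\bS\not\ni Z$ with $X\perp Y\mid\bS$ and $Y\not\perp Z\mid\bS$. For $i\geq1$ the dependence is tested. For $i=0$ we have $\bS=\emptyset$, and the pair $Y,Z$ either survived this test or is declared adjacent. Suppose that a member of $\C$ contains $Z\to X$, and take a path in it from $Y$ to $Z$ that is open given $\bS$. Cut the path at $X$ if it visits $X$, and otherwise continue it by $Z\to X$. This gives an open path from $Y$ to $X$, a contradiction.

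It follows by induction on the rounds that $\bA$ contains $\bT$ and all parents and siblings in $G$ of its members. Indeed, let $X$ survive a round, and let $Z$ be a parent or sibling of $X$ in $G$. Then $Z$ was present in that round, and by the claim its edge to $X$ has no arrowhead at $Z$. So $Z$ survives too. In particular, every b-possibly causal path in $G$ that ends in $\bA$ lies in $\bA$, which proves the first statement.

Now let $\bA$ be the set remaining after round $n-2$. It contains the parents in $D$ of its members, so the skeleton argument for Thm.~\ref{thm:pc} gives the true skeleton on $\bA$. The last round orients every v-structure of $D|_{\bA}$, since adjacent nodes pass the additional dependence check. All its arrowheads on $\bA$ come from these v-structures or from $\B$. As in Thm.~\ref{thm:pc}, step 5 then yields the true MPDAG of $D|_{\bA}$ with $\B$ restricted to $\bA$.

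This graph is $G|_{\bA}$. Every member of $\C$ restricts to one of its extensions. Conversely, each of its extensions grows into a member of $\C$ when we append the nodes outside $\bA$, in a topological order of $D$ and with their parents in $D$.

Whether a path is b-possibly causal depends only on the edges among its nodes, so the final pruning leaves $G|_{\bPossAn_G(\bT)}$. Since $G$ is closed by Thm.~\ref{thm:pc}, this subgraph is closed and has an extension by (F2). It is maximally oriented by Lem.~\ref{lem:complete}.
\end{proof}

\end{document}
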